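# The Cost of Hiding Local Models in Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Residual Learning, the server does not need to know the clients' local models. We study how fast training can be if it must also be unable to learn them. A protocol is *oblivious* if its transcript is nearly determined, in distribution, by the client losses after minimizing over the local parameters. The requirement is information-theoretic, and clients share no secrets.

For two or more clients with exact gradients of smooth, strongly convex losses, the optimal number of parallel gradient steps is $\Theta(\kappa\log(1/\epsilon)\log(d/\Lambda))$. Here $\kappa$ is the condition number, $\epsilon$ the accuracy, $d$ the global dimension, and $\Lambda\ge1$ the permitted privacy loss. This holds for large $\kappa$ and small $\epsilon$, when $d/\Lambda$ exceeds a fixed polynomial in $\kappa$, $1/\epsilon$ and the number of clients. Without obliviousness, $O(\sqrt\kappa\log(1/\epsilon))$ steps suffice. We also show that, with small privacy parameters, general convex losses admit no convergence rate, and noisy gradients admit no dimension-free rate.

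## 1 Introduction

Federated Residual Learning, introduced by Wei, Agarwal and Langford [13], trains a shared global model together with one local model per client. Each client picks the features and structure of its local model, and the local parameters never leave the client. The algorithms FedResSGD and FedResAvg of [13] converge at dimension-free rates for convex and strongly convex losses. Later work obtained accelerated rates for the same objective [8].

An advantage emphasized in [13] is that the server can remain unaware of how the local models are designed. This means that the server does not need the designs, and no privacy guarantee is claimed. The messages can in fact reveal a great deal. In Example 1, one message of FedResSGD discloses a personal parameter that has no bearing on the global model.

Such leakage seems avoidable. To choose a global model $w$, the server only needs the loss that each client attains after fitting its local model to $w$. We call this function the client's *profile*. We ask how far the rates of [13] can be improved if the server may learn the profiles in full, but little else.

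One solution is to fit the local model almost exactly before every message, and to mask the remaining error with noise. This multiplies the cost of the global problem by that of the local problem, whereas joint training solves both at once. Our main result is that the multiplication is necessary in high dimension, even with unlimited communication and memory.

Our contributions are the following: 1) for at least two clients, strongly convex losses and polynomially large $d/\Lambda$, every oblivious protocol needs $\Omega(\kappa\log(1/\epsilon)\log(d/\Lambda))$ steps; 2) a nested algorithm, FedResHide, matches this bound in the same regime, including both logarithms; 3) without strong convexity, no finite number of steps guarantees small error when the privacy loss is a small fraction of $d$; and 4) with noisy gradients and constant privacy loss, the statistical error gains a factor of $d$. All lower bounds concern information-theoretic hiding with no secrets shared between clients.

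**Related work.** Hanzely, Zhao and Kolar [8] give lower bounds and matching methods for a class of personalized objectives that includes ours. Their exact-gradient complexities scale with the square roots of the condition numbers. Pillutla et al. [11] analyze the nonconvex case. Neither work restricts what the messages reveal.

Our definition applies the inequality of differential privacy [4] to instances with equal profiles. The principle that an approximate computation should reveal no more than the exact answer comes from work on private approximation [6, 7]. The closest oracle lower bounds that we know are those of Menart and Nikolov [9] and Acharya et al. [1]. They prove dimension-dependent costs for protecting individual data points or gradients. In our main theorem, gradients are exact and the entire objective for $w$ may be disclosed. The cost appears in the exponent of the condition number.

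The proof uses Nesterov's chain [10], its division between machines [2], the random directions and flat regions of Woodworth and Srebro [14], and a correlation test in the style of tracing attacks [5]. The new ingredient is a local model that can conceal a small change of the profile until a second chain has been solved.

## 2 Problem Setting and Comparison

There are $N$ clients, a global parameter $w\in\mathbb R^d$, and local parameters $\theta_i$ of arbitrary finite dimensions. As in [13], the problem is
$$\underset{w,\theta_1,\dots,\theta_N}{\text{minimize}}\ \ \frac1N\sum_{i=1}^N L_i(w,\theta_i).\tag{1}$$
The *profile* of client $i$ is $F_i(w)=\inf_\theta L_i(w,\theta)$, and $F=\frac1N\sum_iF_i$. The *error* of an output $\hat w$ is $\mathbb E[F(\hat w)]-\min F$. A lower bound on this error also holds for (1), whatever local parameters accompany $\hat w$.

A *protocol* has $T$ *steps*. In each step, every client queries the value and gradient of its own loss at a point of its choice. Thus $R$ rounds of $K$ local steps give $T=KR$. Before, between and after the steps, the parties exchange messages of any size according to an arbitrary finite schedule.

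The parties have independent random coins, and all messages pass through the server. The *transcript* $\Pi$ consists of the messages and the server's coins. It determines $\hat w$, and clients may read all of it. The rules of a protocol are Borel maps, defined for arbitrary oracle answers.

**Definition 1.** A protocol is *$(\Lambda,\delta)$-oblivious* on a class of instances if, for all $I,I'$ in the class with the same profiles $F_1,\dots,F_N$, and all events $E$,
$$\Pr\nolimits_I[\Pi\in E]\le e^{\Lambda}\Pr\nolimits_{I'}[\Pi\in E]+\delta .\tag{2}$$

Differential privacy at the client level would compare arbitrary losses of a client. Definition 1 compares only losses that agree on the merit of every global model. For instance, sending the exact vectors $\nabla F_i(w)$ at points chosen by the server satisfies (2) with $\Lambda=\delta=0$. Keeping $\theta_i$ on the client is not sufficient, however.

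**Example 1.** A client has the least-squares loss $L(w,\theta)=\frac12(y-w-\theta)^2+\frac12w^2$, where $y$ is a personal preference. The local model absorbs $y$, so the profile is $w^2/2$ for every $y$. Started at zero with step sizes $\eta>0$ and $\lambda\in(0,1)$, FedResSGD first sends $\eta K(1-\lambda)^Ky$. The server recovers $y$ exactly. The calculation is in Appendix B.

**Notations and assumptions.** Norms are Euclidean or operator norms. The notations $O,\Omega,\Theta$ hide absolute constants. The protocol knows the parameters below.

**Assumption 1.** *Each $L_i$ is convex with $\gamma$-Lipschitz gradient. Problem (1) has a minimizer with $\|w^*\|^2+\sum_i\|\theta_i^*\|^2\le D^2$.*

**Assumption 2.** *Each $L_i$ is $\beta$-strongly convex in $(w,\theta_i)$. We write $\kappa=\gamma/\beta$.*

A protocol is *$\epsilon$-accurate* if its error is at most $\epsilon\beta D^2$ on every instance satisfying both assumptions. In each theorem, obliviousness refers to the class defined by that theorem's assumptions.

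## 3 Lower Bounds and Algorithm

We first recall what is possible without obliviousness. An *epoch* on a function $f$ consists of $k_0=\lceil4\sqrt\kappa\rceil$ iterations of
$$x_t=\bar x_{t-1}-\tfrac1\gamma\big(\nabla f(\bar x_{t-1})+e_t\big),\qquad \bar x_t=x_t+\tfrac{t-1}{t+2}(x_t-x_{t-1}),\tag{3}$$
where $\bar x_0=x_0$ and the $e_t$ are gradient errors. The next epoch starts from $x_{k_0}$.

Objective (1) has condition number at most $\kappa$ in the norm $(\|w\|^2+\frac1N\sum_i\|\theta_i\|^2)^{1/2}$. By Lemma 1, running epochs in this norm is $\epsilon$-accurate after $O(\sqrt\kappa\log(1/\epsilon))$ steps. Plain gradient descent takes $O(\kappa\log(1/\epsilon))$ steps.

### 3.1 Strongly Convex Losses

**Theorem 1.** *There are absolute constants $\kappa_0,\epsilon_0>0$ with the following property. Let $N\ge2$, $\kappa\ge\kappa_0$, $\epsilon\le\epsilon_0$, $\Lambda\ge1$, $\delta\le\frac12$, and $d/\Lambda\ge(N\kappa/\epsilon)^{128}$. Under Assumptions 1 and 2, every $\epsilon$-accurate, $(\Lambda,\delta)$-oblivious protocol has*
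$$T=\Omega\Big(\kappa\,\log\frac1\epsilon\,\log\frac d\Lambda\Big).$$

In high dimension, oblivious protocols therefore cannot even match plain gradient descent. This remains true with a privacy loss as large as $\Lambda=d^{0.99}$. A protocol with $\Lambda<1$ is covered by taking $\Lambda=1$.

In the hard instance, $F$ is a chain of hidden directions, and an accurate protocol must find $m=\Theta(\sqrt\kappa\log(1/\epsilon))$ of them. Consecutive links belong to different groups of clients. Each link activates a second chain inside the local model, which we call its *lock*. A lock has length $n=\Theta(\sqrt\kappa\log(d/\Lambda))$.

A client sees the next global direction as soon as it activates its link. Until it reaches the end of the lock, however, it cannot exclude that its true profile has a slightly different direction. If it passes on the direction that it sees, a correlation test distinguishes two losses with exactly the same profile. A constant fraction of the locks must therefore be solved one after another, which takes $\Omega(mn)$ steps.

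### 3.2 FedResHide

The matching algorithm combines nested acceleration with the noise distribution of [3]. Let $\mathrm{Proj}$ be the projection onto the ball of radius $7\sqrt\kappa D$ around the origin.

**Algorithm 1** FedResHide

**input parameters:** $S,S',\nu$

The server runs $S$ epochs of (3) on $F$ from zero and outputs the last iterate after applying $\mathrm{Proj}$. When it needs a gradient at $\bar x$, it performs one communication round:

1. The server broadcasts $w=\mathrm{Proj}(\bar x)$.
2. Each client $i$ runs $S'$ exact epochs on $L_i(w,\cdot)$ from zero, obtaining $\theta_i$.
3. Each client sends $\nabla_wL_i(w,\theta_i)+\xi_i$, where $\xi_i$ is fresh noise with density proportional to $e^{-\|\xi\|/\nu}$.
4. The server uses the average of the messages as the gradient.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\epsilon\le\frac12$ and $\Lambda>0$. For suitable parameters, FedResHide is $\epsilon$-accurate and $(\Lambda,0)$-oblivious. It uses $R$ rounds of $K$ steps, where*
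$$R=O\Big(\sqrt\kappa\log\frac1\epsilon\Big),\qquad K=O\Big(\sqrt\kappa\,\log\Big(\frac{N\kappa}{\epsilon}\Big(1+\frac d\Lambda\Big)\Big)\Big).$$
*Hence, in the regime of Theorem 1, the optimal number of steps is $\Theta(\kappa\log(1/\epsilon)\log(d/\Lambda))$.*

### 3.3 General Convex Losses and Noisy Gradients

The guarantees of [13] also cover general convex losses with bounded gradients. With small privacy parameters, these have no oblivious counterpart.

**Theorem 3.** *Consider the instances that satisfy Assumption 1, have scalar local parameters, and obey $\|\nabla L_i\|\le\gamma D$. For every $N\ge1$ and finite $T$, every $(\Lambda,\delta)$-oblivious protocol has, on some instance, error at least*
$$\frac{\gamma D^2}{32}\big(1-\delta-e^{\Lambda-3d/8}\big).$$

In the stochastic setting of [13], each step gives client $i$ a fresh loss $\ell\sim\mathcal P_i$ with mean $L_i$. An instance now includes the distributions $\mathcal P_i$, while profiles are still defined by the $L_i$.

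**Assumption 3.** *At every point, $\mathbb E_{\ell\sim\mathcal P_i}\|\nabla\ell-\nabla L_i\|^2\le\sigma^2$.*

**Theorem 4.** *Let Assumptions 1–3 hold with $\kappa\ge3$, and let $N,T\ge1$. Every $(1,\frac18)$-oblivious protocol has, on some instance, error*
$$\Omega\Big(\min\Big\{\frac{\beta D^2}{N},\ \frac{d\,\sigma^2}{\beta NT}\Big\}\Big).$$
*This holds even if only the gradients with respect to the local parameters are noisy.*

**Remark.** The exponent 128 is not optimized, and we do not claim that Theorem 4 is tight. The hard losses in Theorem 1 are infinitely differentiable but not quadratic, so the least-squares case remains open. Shared keys, secure aggregation and computational cryptography lie outside our model and may circumvent the bounds.

## A Auxiliary Lemmas

**Lemma 1** ([12, Proposition 2]). *Let $f$ be convex and $\gamma$-smooth with minimizer $x^*$. For $t\ge1$, iteration (3) satisfies*
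$$f(x_t)-f(x^*)\le\frac{2\gamma B_t^2}{(t+1)^2},\qquad B_t=\|x_0-x^*\|+\frac2\gamma\sum_{l\le t}l\|e_l\|.$$

If $f$ is also $\beta$-strongly convex, it follows that $\|x_t-x^*\|\le2\sqrt\kappa B_t/(t+1)$. An epoch then ends at distance at most $B_{k_0}/2$ from $x^*$, with gap at most $\beta B_{k_0}^2/8$.

**Lemma 2** (Hoeffding's inequality). *If $v$ has independent coordinates in $\{\pm p^{-1/2}\}$, then for every fixed $x\ne0$ and $t>0$,*
$$\Pr[\langle v-\mathbb Ev,x\rangle\ge t]\le\exp\big(-pt^2/(2\|x\|^2)\big).$$

The next lemma is a form of the rectangle property of communication protocols.

**Lemma 3.** *Suppose that (2) holds for $I,I'$, and that the clients in a set $B$ have the same losses in both instances. Then (2) also holds for events about the queries made by $B$.*

*Proof.* We claim that, given any prefix of the transcript, the coins of $B$ are independent of the other clients' coins, and their conditional law is given by the same kernel in $I$ and $I'$.

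This holds before the first message. A message from outside $B$ is a function of the prefix and the other coins, so it conditions only the other factor. A message from $B$ is the same function of the prefix and the coins of $B$ in both instances. It conditions only the factor of $B$, and does so in the same way. The claim follows by induction.

The queries of $B$ are determined by $\Pi$ and by the coins and losses of $B$. So an event about them has probability $\mathbb E[\phi(\Pi)]$, with the same $[0,1]$-valued function $\phi$ in both instances. Apply (2) to $\{\phi>t\}$ and integrate over $t\in[0,1]$. □

## B Detailed Calculation for Example 1

Choosing $\theta=y-w$ gives the profile $w^2/2$. At $w=0$, each local step multiplies $y-\theta$ by $1-\lambda$. After $K$ steps, $\nabla_wL(0,\theta)=-(1-\lambda)^Ky$. FedResSGD sends $-\eta K$ times this gradient.

## C Analysis for the Strongly Convex Lower Bound

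### C.1 Parameters and Chains

Let $C_1$ be the absolute constant defined in the proof of Lemma 4. By rescaling the losses and variables, we may take $\gamma=3C_1+2$ and $D=5$. Put $\mu=2\beta=2\gamma/\kappa$, which is at most 1 if $\kappa_0=2\gamma$. Define $s>0$ by $2\cosh s=2+\mu$, so that $\sqrt\mu/2\le s\le\sqrt\mu$. Set
$$b=\frac{\sqrt s}{8},\quad c=\Big(\frac\Lambda d\Big)^{1/32},\quad m=\Big\lfloor\frac{\ln(1/\epsilon)}{8s}\Big\rfloor,\quad n=\Big\lfloor\frac{\ln(1/c)}{4s}\Big\rfloor,\quad p=\Big\lfloor\frac dn\Big\rfloor .$$
The dimension condition says that $c\le(\epsilon/(N\kappa))^4$. We take $\epsilon_0$ small enough throughout, which also makes $c$ small. Then
$$N,\ n,\ \kappa,\ 1/\mu\le c^{-1/4},\qquad ms\ge1,\qquad n\ge2m,\qquad p\ge cd.\tag{4}$$
We will prove $T\ge mn/8$, which implies Theorem 1.

Fix an even $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $(-2,2)$. For $l>0$, define $\psi_l$ by $\psi_l(0)=\psi_l'(0)=0$ and $\psi_l''(t)=1-\zeta(t/l)$. It vanishes on $[-l,l]$ and satisfies
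$$0\le\psi_l''\le1,\qquad|\psi_l'(t)-t|\le2l,\qquad|\psi_l'''|=O(1/l).$$

Choose $n$ disjoint blocks of $p$ coordinates in $\mathbb R^d$. A *frame* is a list $v=(v_1,\dots,v_n)$, where $v_j$ has entries $\pm p^{-1/2}$ on block $j$ and zeros elsewhere. Its vectors are orthonormal. Let $r_1^v(x)=\langle v_1,x\rangle-b$, and $r_j^v(x)=\langle v_j-v_{j-1},x\rangle$ for $j\ge2$. Define *links* and *switches* by
$$f_j^v(x)=\zeta\big(\tfrac{\|x\|}2\big)\,\psi_{8c}\big(r_j^v(x)\big),\qquad h_j^v(x)=\zeta\big(\tfrac{\|x\|}4\big)\Big(1-\zeta\big(\tfrac{r_j^v(x)}{2c}\big)\Big).$$
Finally, let
$$H^v=\sum_{j=1}^nf_j^v,\qquad Q(x)=\frac\mu2\|x\|^2+2C_1\psi_{1/2}(\|x\|).$$

**Lemma 4.** *(a) For weights $\omega_j\in[0,3]$, the Hessian of $Q+\sum_j\omega_jf_j^v$ has eigenvalues in $[\mu,3C_1+1]$, and the minimizer has norm at most 4. Moreover, $H^v$, $\nabla H^v$ and $\nabla^2H^v$ are $O(1)$ everywhere.*

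*(b) The minimizer $z^v$ of $Q+H^v$ satisfies $\|z^v\|<\frac12$ and $\langle v_j,z^v\rangle\ge be^{-js}-\sqrt c$ for all $j$. In particular, $\langle v_n,z^v\rangle>2c$.*

*Proof.* (a) The linear part of $x\mapsto(r_j^v(x))_j$ has norm at most 2. Hence $g=\sum_j\omega_j\psi_{8c}(r_j^v)$ satisfies $0\preceq\nabla^2g\preceq12I$, and $g,\nabla g$ are $O(1)$ on $\|x\|\le4$. So $\zeta(\|x\|/2)g(x)$ has bounded value and gradient, and its Hessian has norm at most an absolute constant $C_1$. This Hessian is positive semidefinite for $\|x\|\le2$.

The Hessian of $\psi_{1/2}(\|x\|)$ has eigenvalues $\psi_{1/2}''(\|x\|)$ and $\psi_{1/2}'(\|x\|)/\|x\|$. They lie in $[0,1]$, and are at least $\frac12$ for $\|x\|\ge2$. This proves the eigenvalue bounds. For $\|x\|>4$ the whole function equals $Q$, whose gradient is nonzero there.

(b) The quadratic $\frac\mu2\|x\|^2+\frac12\sum_jr_j^v(x)^2$ is minimized at $\bar z=\sum_jx_jv_j$, where $(2+\mu)x_j=x_{j-1}+x_{j+1}$, $x_0=b$ and $x_{n+1}=x_n$. Thus
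$$x_j=b\,\frac{\cosh((n-j+\frac12)s)}{\cosh((n+\frac12)s)}\in[be^{-js},2be^{-js}],\qquad\|\bar z\|^2\le\frac{2b^2}s=\frac1{32}.$$
The $\mu$-strongly convex function $\frac\mu2\|x\|^2+\sum_j\psi_{8c}(r_j^v(x))$ has gradient of norm at most $32c\sqrt n$ at $\bar z$. By (4), its minimizer is within $32c\sqrt n/\mu\le32c^{5/8}\le\sqrt c$ of $\bar z$. That minimizer lies in $\|x\|<\frac12$, where the function equals $Q+H^v$, so it is $z^v$. The last claim follows from $be^{-ns}\ge bc^{1/4}=\Omega(c^{5/16})$. □

### C.2 Instances with Equal Profiles

Divide the clients into groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Let $G_j$ be the first group for odd $j$ and the second for even $j$. For client $i$, let $\omega_i\le3$ be $N$ divided by the size of its group.

Write each local parameter as $\theta=c^2(y_1,\dots,y_n)$ with $y_j\in\mathbb R^d$. For $t\in[0,1]$, let
$$V(t)=\min_y\,\{Q(y)+tH^v(y)\}.$$
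By rotation invariance, $V$ does not depend on the frame $v$. Also $V(0)=0$.

Given frames $a,u^1,\dots,u^n$, the instance $I$ has losses
$$L_i(w,\theta)=Q(w)+c^4\sum_{j=1}^nQ(y_j)+\sum_{j:\,i\in G_j}\Big\{\omega_if_j^a(w)+c^4\Big[h_j^a(w)H^{u^j}(y_j)-V\big(h_j^a(w)\big)\Big]\Big\}.\tag{5}$$
We call the term in braces *module $j$*. The chain $H^{u^j}$ is its lock. Minimizing over each $y_j$ gives
$$F_i=Q+\omega_i\sum_{j:\,i\in G_j}f_j^a,\qquad F=Q+H^a.\tag{6}$$

For $j\le m$, let $I_j(a)$ be $I$ with module $j+1$ deleted. In this instance, $a_j$ occurs only in module $j$.

Let $a'$ be a frame that differs from $a$ only in its $j$th vector. The instance $I_j(a\to a')$ is obtained from $I_j(a)$ by adding, for every $i\in G_j$, the *patch* $\omega_i\chi(y_j)\Delta(w)$, where
$$\Delta=f_j^{a'}-f_j^a,\qquad\chi(y)=\zeta\big(\tfrac{\|y\|}4\big)\Big(1-\zeta\big(\tfrac{\langle u_n^j,y\rangle}{c}\big)\Big).$$

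**Lemma 5.** *The instances $I$ and $I_j(a)$ satisfy Assumptions 1 and 2 for all frames. If $\|a_j-a_j'\|\le c^7$, then so does $I_j(a\to a')$, and it has exactly the same profiles as $I_j(a')$.*

*Proof.* Let $y(t)$ attain $V(t)$. By Lemma 4(a) and the implicit function theorem, $V$ is smooth, with
$$V'=H^v=O(1),\qquad V''=-(\nabla H^v)^\top(\nabla^2Q+t\nabla^2H^v)^{-1}\nabla H^v=O(1/\mu),$$
where the right-hand sides are evaluated at $y(t)$.

Consider the Hessian of (5) in the variables $(w,\theta)$. Its main part is block diagonal. The $w$ block is $\nabla^2F_i(w)$, and each local block has the form $\nabla^2(Q+tH^{u^j})(y_j)$ with $t\in[0,1]$. Lemma 4(a) applies to all these blocks.

Each module contributes two further terms. Omitting indices, they are $c^2\nabla h\,\nabla H^\top$ in the mixed block, and
$$c^4\big[(H-V'(h))\nabla^2h-V''(h)\nabla h\nabla h^\top\big]$$
in the $w$ block. Since $\nabla h=O(1/c)$ and $\nabla^2h=O(1/c^2)$, their norms are $O(c)$ and $O(c^2/\mu)$. By (4), their total over all modules is $O(nc)\le\mu/4$. The same bound holds after deleting a module.

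The function $\Delta$ is supported in $\|w\|\le4$. There, replacing $a$ by $a'$ changes $r_j$ and $\nabla r_j$ by $O(c^7)$. Hence $\Delta,\nabla\Delta=O(c^7)$ and $\nabla^2\Delta=O(c^6)$. As a function of $\theta$, the factor $\chi(y_j)$ has gradient $O(c^{-3})$ and Hessian $O(c^{-6})$. So the Hessian of the patch has norm $O(c)\le\mu/4$. In all three instances, the Hessian eigenvalues therefore lie in $[\mu/2,3C_1+2]=[\beta,\gamma]$.

To compare profiles, fix $w$ and $i\in G_j$. The profiles of $I_j(a')$ and $I_j(a)$ differ by $\omega_i\Delta(w)$. If $\Delta(w)=0$, the patch vanishes for all $\theta$, as required.

Otherwise $\|w\|<4$, and one of $|r_j^a(w)|,|r_j^{a'}(w)|$ exceeds $8c$. Then $|r_j^a(w)|>4c$, so $h_j^a(w)=1$. The unpatched minimizer over $\theta$ thus has $y_j=z^{u^j}$. By Lemma 4(b), $\chi=1$ near this point. The same $\theta$ is therefore stationary for the patched loss, and is its minimizer by convexity. The minimum changes by exactly $\omega_i\Delta(w)$. Clients outside $G_j$ have identical losses in the two instances.

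Finally, in every instance considered, $w^*$ and each optimal $y_j$ minimize functions covered by Lemma 4(a). Hence $\|w^*\|^2+\sum_i\|\theta_i^*\|^2\le16+16Nnc^4\le25$. □

### C.3 Progress of a Protocol

Draw all frames independently and uniformly. We may assume $T\le mn$. Append a step $T+1$ in which every client queries $(\hat w,0)$. By (4), there are at most $1/c$ queries in total. Whenever we compare runs, they use the same coins.

A query *hits* $a_j$ if $\|w\|\le8$ and $|\langle a_j,w\rangle|\ge c$. It hits $u_k^j$ if $\|y_j\|\le8$ and $|\langle u_k^j,y_j\rangle|\ge c$. The definitions give three properties.

* **(P1)** For $j\ge2$, module $j$ vanishes near a query that hits neither $a_{j-1}$ nor $a_j$.
* **(P2)** For $k\ge2$, the link $f_k^{u^j}(y_j)$ vanishes near a query that hits neither $u_{k-1}^j$ nor $u_k^j$.
* **(P3)** The patch in $I_j(a\to a')$ vanishes near a query that does not hit $u_n^j$.

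Put $\pi=c^{14}/8$ and $q=\frac2c\exp(-p\pi^2c^2/128)$. By Lemma 2, $q$ bounds the probability that $|\langle v-\mathbb Ev,x\rangle|\ge\pi c$ for at least one of $1/c$ fixed points $x$ of norm at most 8. Since $p\ge cd$ and $\Lambda\ge1$,
$$q\le\frac2c\exp\Big(-\frac{\Lambda}{8192c}\Big)\le ce^{-\Lambda}.\tag{7}$$

In the run on $I$, let $t(v)$ be the first step in which any client hits the vector $v$. Let $t_j$ be the first step in which a client *in $G_{j+1}$* hits $a_j$, and let $t_0=0$. A time is infinite if the hit never occurs. Define release times
$$\mathrm{rel}(a_j)=\mathrm{rel}(u_1^j)=t_{j-1},\qquad\mathrm{rel}(u_k^j)=t(u_{k-1}^j)\quad(k\ge2).$$
Call $v$ *early* if $t(v)<\infty$ and $t(v)\le\mathrm{rel}(v)$. Let $\mathcal G$ be the event that no vector is early.

**Lemma 6.** $\Pr[\mathcal G]\ge1-2\sqrt c$.

*Proof.* The vectors $a_1,u_1^1$ cannot be early. For each other vector $v$, form reduced losses as follows, ignoring indices above $n$.

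* If $v=a_j$ or $v=u_1^j$, delete modules $j$ and $j+1$.
* If $v=u_k^j$ with $k\ge2$, delete links $k$ and $k+1$ from $H^{u^j}$.

The reduced losses do not depend on $v$. So the run on them hits $v$ with probability at most $q$.

Suppose that $\mathcal G$ fails, and choose an early $v$ with the smallest $t=t(v)$.

If $v=a_j$ or $u_1^j$, then $t\le t_{j-1}$, so no client in $G_j$ hits $a_{j-1}$ before step $t$. By minimality, nobody hits $a_j$ before $t$. Thus $t_j\ge t$, and by minimality again nobody hits $a_{j+1}$ before $t$. By (P1), the deleted terms affect no answer before step $t$.

If $v=u_k^j$ with $k\ge2$, nobody hits $u_{k-1}^j$ or $u_k^j$ before $t$. By minimality, nobody hits $u_{k+1}^j$ before $t$ either. Now (P2) gives the same conclusion.

In both cases, the reduced run makes the same queries through step $t$, and so it hits $v$. A union bound gives $\Pr[\mathcal G^c]\le(n+n^2)q\le2\sqrt c$. □

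The next lemma is the only use of obliviousness. It bounds the probability that a direction reaches the other group before its lock has been solved.

**Lemma 7.** *For every $j\le m$,*
$$\Pr\big[\mathcal G,\ t_j<\infty,\ t_j\le t(u_n^j)\big]\le\delta+3c.$$

*Proof.* Obtain $a_j'$ by flipping each nonzero entry of $a_j$ independently with probability $\pi$. Put $\rho=1-2\pi$. The pair $(a_j,a_j')$ is exchangeable. Given either vector, the other has independent coordinates and mean $\rho$ times the given one.

Let $\mathcal C$ be the event $\|a_j-a_j'\|\le c^7$. It fails only if more than $2\pi p$ entries are flipped. By Hoeffding's inequality, $\Pr[\mathcal C^c]\le e^{-2p\pi^2}\le q$.

Say that a run is *flagged* if a client in $G_{j+1}$ makes a query with
$$\|w\|\le8\quad\text{and}\quad|\langle a_j-\rho a_j',w\rangle|\ge\pi c.$$
The run on $I_j(a')$ is independent of $a_j$ given $a_j'$, so it is flagged with probability at most $q$.

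Fix any frames for which $\mathcal C$ holds. By Lemma 5, $I_j(a\to a')$ and $I_j(a')$ are admissible instances with equal profiles. The clients in $G_{j+1}$ have the same losses in both. Applying Lemma 3 and averaging over the frames gives
$$\Pr\big[\mathcal C,\ \text{the run on }I_j(a\to a')\text{ is flagged}\big]\le e^\Lambda q+\delta.\tag{8}$$

The run on $I_j(a)$ is independent of $a_j'$ given $a_j$. So, except with probability $q$, all of its queries with $\|w\|\le8$ satisfy
$$|\langle a_j'-\rho a_j,w\rangle|<\pi c.\tag{9}$$

Now suppose that the event in the lemma occurs. Before step $t_j$, no client in $G_{j+1}$ hits $a_j$, and nobody hits $a_{j+1}$ or $u_n^j$. By (P1) and (P3), the runs on $I$, $I_j(a)$ and $I_j(a\to a')$ make the same queries through step $t_j$. In that step, a client in $G_{j+1}$ hits $a_j$ with some $w$. If (9) holds, then
$$|\langle a_j-\rho a_j',w\rangle|=\big|(1-\rho^2)\langle a_j,w\rangle-\rho\langle a_j'-\rho a_j,w\rangle\big|\ge2\pi c-\pi c=\pi c.$$
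So the run on $I_j(a\to a')$ is flagged. By (7) and (8), the probability in the lemma is at most $\delta+e^\Lambda q+2q\le\delta+3c$. □

*Proof of Theorem 1.* By (6), $F$ is $\mu$-strongly convex with minimizer $z^a$. Accuracy gives $\mathbb E\|\hat w-z^a\|^2\le25\epsilon$. Hence $\|\hat w-z^a\|\le10\sqrt\epsilon$ with probability at least $\frac34$.

In that case $\|\hat w\|\le8$, and the last query hits one of $a_{m+1},\dots,a_{2m}$. Otherwise Lemma 4(b) and (4) would give
$$\|\hat w-z^a\|\ge\sqrt m\,\big(be^{-2ms}-2\sqrt c\big)\ge\tfrac18\epsilon^{1/4}-2\epsilon>10\sqrt\epsilon.$$

Let $\mathcal S$ be the event that this hit occurs and $\mathcal G$ holds. Then $\Pr[\mathcal S]\ge\frac34-2\sqrt c$. On $\mathcal G$, a finite $t(a_l)$ satisfies $t(a_l)>t_{l-1}$, and $t_l\ge t(a_l)$ always holds. So on $\mathcal S$,
$$0=t_0<t_1<\dots<t_m\le T.$$

Fix $j\le m$. By Lemma 7, the event $\mathcal S\cap\{t(u_n^j)<t_j\}$ has probability at least $\frac34-2\sqrt c-\delta-3c\ge\frac18$. Since no vector is early, on this event
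$$t_{j-1}<t(u_1^j)<\dots<t(u_n^j)<t_j.$$
Therefore
$$T\ \ge\ \sum_{j=1}^m\mathbb E\big[(t_j-t_{j-1})\mathbf 1_{\mathcal S}\big]\ \ge\ \frac{mn}8=\Omega\Big(\kappa\log\frac1\epsilon\log\frac d\Lambda\Big).\qquad\square$$

## D Analysis for FedResHide

Let $\theta_i(w)$ minimize $L_i(w,\cdot)$. We use standard facts about partial minimization: $F_i$ is $\beta$-strongly convex and $\gamma$-smooth, $\nabla F_i(w)=\nabla_wL_i(w,\theta_i(w))$, and $\theta_i(\cdot)$ is $\kappa$-Lipschitz.

*Proof of Theorem 2.* Take $S=1+\lceil\log_2\epsilon^{-1/2}\rceil$ and $R=Sk_0$. Set
$$\nu=\frac{\epsilon^{3/2}\gamma D}{256\,\kappa^2k_0Rd},\qquad\tau=\nu\min\Big\{d,\frac{\Lambda}{2NR}\Big\},\qquad S'=\Big\lceil\log_2\frac{9\kappa^{3/2}\gamma D}{\tau}\Big\rceil.$$
Then $R$ and $K=k_0S'+1$ have the stated orders.

Every broadcast point satisfies $\|w-w^*\|\le8\sqrt\kappa D$, so $\|\theta_i(w)\|\le9\kappa^{3/2}D$. Each local epoch halves the distance to $\theta_i(w)$. Hence in every round
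$$\|\nabla_wL_i(w,\theta_i)-\nabla F_i(w)\|\le\tau.\tag{10}$$

For obliviousness, consider two instances with equal profiles and the same past transcript. By (10), the centers of a client's next message differ by at most $2\tau$. The conditional densities thus have ratio at most $e^{2\tau/\nu}$. Multiplying over the $NR$ messages bounds the ratio of the transcript densities by $e^\Lambda$.

For accuracy, let $\xi_{i,r}$ be the noise of client $i$ in round $r$, and put
$$Z=\frac{2k_0}{\gamma}\sum_{r=1}^R\Big(\tau+\frac1N\sum_i\|\xi_{i,r}\|\Big).$$
Since $\mathbb E\|\xi_{i,r}\|=d\nu$, we have $\mathbb EZ\le\epsilon^{3/2}D/(64\kappa^2)$. So $Z>\sqrt\epsilon D$ with probability at most $\epsilon/(64\kappa^2)$. Every possible output has gap at most $\frac\gamma2(8\sqrt\kappa D)^2=32\kappa^2\beta D^2$. This event therefore contributes at most $\epsilon\beta D^2/2$ to the error.

Suppose that $Z\le\sqrt\epsilon D$. As long as no projection has changed its argument, Lemma 1 and (10) give $B_t\le2^{1-l}D+Z\le2D$ in epoch $l$. It follows that $\|x_t-w^*\|\le2\sqrt\kappa D$ and $\|\bar x_t-w^*\|\le6\sqrt\kappa D$. By induction, no projection ever changes its argument. In the last epoch $B_{k_0}\le2\sqrt\epsilon D$, so the final gap is at most $\epsilon\beta D^2/2$. Adding the two contributions proves accuracy. □

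## E Analysis for General Convex Losses and Noisy Gradients

*Proof of Theorem 3.* Rescale so that $\gamma=D=1$. Let $g_\infty(\theta)=(1-e^{-\theta})/4$. For finite $M$, let $g_M$ equal $g_\infty$ on $[0,M]$ and follow its tangent line afterwards. For $a\in\{\pm d^{-1/2}\}^d$ and $M\in(2,\infty]$, define the closed convex set
$$\mathcal K_{a,M}=\{(w,\theta):\ \theta\ge0,\ \|w-a\|\le g_M(\theta)\}.$$
Give every client the loss $L_{a,M}=\varphi(\mathrm{dist}(\cdot,\mathcal K_{a,M}))$, where $\varphi(t)=t^2/2$ for $t\le1$ and $\varphi(t)=t-\frac12$ otherwise. This is the Moreau envelope of the distance function, so it is convex, 1-smooth and 1-Lipschitz. It is minimized at $(a,0)$.

For $M=\infty$, the profile is $\varphi((\|w-a\|-\frac14)_+)$. For finite $M$, the function $g_M$ is unbounded, so the profile is identically zero. This is also the profile of the instance whose losses are all zero.

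Let $\|x\|<M-2$. Projection is nonexpansive, so the projection of $x$ onto $\mathcal K_{a,M}$ lies within $M-1$ of $(a,0)$. It therefore belongs to $\mathcal K_{a,\infty}\subseteq\mathcal K_{a,M}$. Thus $L_{a,M}=L_{a,\infty}$ on this open ball.

A run on $L_{a,\infty}$ makes finitely many queries, so they all lie in the ball with probability tending to 1 as $M\to\infty$. Apply (2) to $L_{a,M}$ and the zero instance, and let $M\to\infty$:
$$\Pr\nolimits_{a,\infty}\big[\|\hat w-a\|\le\tfrac12\big]\le e^\Lambda\Pr\nolimits_0\big[\|\hat w-a\|\le\tfrac12\big]+\delta.$$
The event in brackets implies $\langle a,\hat w/\|\hat w\|\rangle\ge\sqrt3/2$. By Lemma 2, the probability on the right averages to at most $e^{-3d/8}$ over uniform $a$. Outside this event, the gap on $L_{a,\infty}$ is at least $\varphi(\frac14)=\frac1{32}$. Some $a$ therefore gives the claimed error. □

*Proof of Theorem 4.* Rescale so that $\beta=1$. All clients sample losses of the form
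$$\ell_z(w,\theta)=\tfrac12\|w\|^2+\tfrac12\|\theta\|^2+\tfrac12\|w+\theta\|^2+\langle z,\theta\rangle,$$
whose Hessian has eigenvalues 1 and 3. Put
$$r^2=\min\Big\{\frac{D^2}{5N},\frac{d\sigma^2}{36NT}\Big\}.$$
For $a\in\{\pm d^{-1/2}\}^d$, let $J_a$ be the noiseless instance with $z=3ra$. Its minimizer is $w^*=ra$, $\theta_i^*=-2ra$, so Assumption 1 holds. Also $F(w)-\min F=\frac34\|w-ra\|^2$.

Let $a,a'$ differ only in coordinate $k$, with $a_k>0$. Form $\tilde J_a$ and $\tilde J_{a'}$ by adding $\mathcal N(0,\sigma^2)$ noise to coordinate $k$ of $z$. This preserves the expected losses, and hence the profiles.

The Kullback–Leibler divergence between the laws of all $NT$ samples is $18NTr^2/(d\sigma^2)\le\frac12$. Pinsker's inequality gives
$$\Pr\nolimits_{\tilde J_a}[\hat w_k\le0]+\Pr\nolimits_{\tilde J_{a'}}[\hat w_k>0]\ge\tfrac12.$$
Applying (2) to each term, with $\Lambda=1$ and $\delta=\frac18$, gives
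$$\Pr\nolimits_{J_a}[\hat w_k\le0]+\Pr\nolimits_{J_{a'}}[\hat w_k>0]\ge\frac1{4e}.$$
Each sign error contributes at least $r^2/d$ to the squared distance from $w^*$. Averaging over $a$ and summing over $k$ yields $\mathbb E\|\hat w-ra\|^2\ge r^2/(8e)$. Some $J_a$ therefore has error $\Omega(r^2)$. Undoing the rescaling finishes the proof. □
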